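# On the convergence of the Mann iteration in every dimension: One schedule of agent-dependent step sizes finds a fixed point of every regular bounded mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Mann iteration $x(k+1)=(I-D_k)x(k)+D_k\mathcal T(x(k))$, where the diagonal matrix $D_k$ gives each coordinate its own step size. With a common, positive, vanishing step size, even a linear mapping must be strictly pseudocontractive for the iteration to converge. We show that agent-dependent step sizes of both signs remove every requirement of this kind. For each dimension $n$, we construct one random schedule $D_k\to0$, independent of the mapping and of the iterates, with the following property. For every bounded continuous $\mathcal T:\mathbb R^n\to\mathbb R^n$ with regular fixed points, and every initial state, the iteration converges to a fixed point with probability one. Regularity is generic among smooth mappings and cannot be omitted. On linear mappings, the same schedule converges whenever any choice of step sizes does, and we characterize these mappings. We apply the results to signed consensus networks and to Nash equilibrium seeking in non-monotone games.

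## I. Introduction

Equilibria of multi-agent systems are fixed points, and the simplest way to seek one is to let each agent mix its current state with the value that the mapping proposes. This is the Mann iteration. It needs no derivatives, no memory and no central computation. On an interval it always works: with step sizes $1/(k+1)$, it converges to a fixed point of every continuous self-mapping [1], [2].

In higher dimension, the convergence theory rests on nonexpansiveness or strict pseudocontractiveness [3], and convergence can fail for Lipschitz pseudocontractions [4]. Belgioioso, Fabiani, Blanchini and Grammatico [5] showed that such assumptions are unavoidable. With a common, positive, vanishing, non-summable step size, the iteration on a linear mapping converges if and only if the mapping is strictly pseudocontractive; see also [6]. They deduced that pseudo-gradient dynamics fail in zero-sum games. In their study of consensus, they also suggested agent-dependent step sizes.

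General Brouwer fixed points are instead computed by centralized pivoting or homotopy methods [7], [8]. Several negative results explain the lack of simple alternatives. Locally effective price mechanisms need essentially the whole Jacobian [9], uncoupled time-invariant dynamics do not lead to Nash equilibrium [10], and no fixed linear higher-order gradient play stabilizes the equilibria of all games [11]. These results do not cover time-varying step sizes.

The closest positive result is due to Shugart and Altschuler [12], who make gradient descent-ascent converge on convex-concave problems by time-varying, asymmetric and sometimes negative step sizes. For a *known* linear system, stabilization by diagonal gains goes back to Fisher and Fuller [13], and by time-varying decentralized gains to Anderson and Moore [14].

In this paper, we ask what agent-dependent step sizes can achieve when only the dimension is known. Our main contribution is an extension of Mann's theorem to $\mathbb R^n$: one schedule gives global convergence for all bounded continuous mappings with regular fixed points, without monotonicity, convexity or a Lipschitz bound (Section III). We also obtain the agent-dependent counterpart of the characterization in [5]. The results are qualitative, since the transients of our schedule are extremely long.

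The proofs rest on two facts (Section IV). First, a fixed list of step sizes can perform Gaussian elimination, with pivoting, on an unknown matrix. Second, the iteration can be steered from any state to any neighborhood of the fixed-point set. We borrow the pairing of a step with its opposite from [12], and the use of successive pivots is related to [13]. Searching at random until the state locks onto an equilibrium is an idea from regret testing [15], [16]. There the players decide when to stop searching, whereas our schedule never observes the state. Section V proves the main results, Section VI gives applications, and Section VII concludes.

*Notation*: $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $e_i$ is the $i$-th coordinate vector. $\mathrm{fix}(\mathcal T)$ is the set of fixed points of $\mathcal T$. $M_{SS}$ is the principal submatrix of $M$ with index set $S$. $\mathbb R(h)$ is the field of real rational functions of $h$.

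## II. Mathematical definitions

### A. Mann iterations with agent-dependent step sizes

Given $\mathcal T:\mathbb R^n\to\mathbb R^n$, let $\mathcal G:=\mathrm{Id}-\mathcal T$. We consider

$$x(k+1)=(I-D_k)x(k)+D_k\mathcal T(x(k))=x(k)-D_k\,\mathcal G(x(k)),\tag{1}$$

where $D_k=\mathrm{diag}(\alpha_{1,k},\dots,\alpha_{n,k})$ is real. If $\mathcal T(x)=Ax$, we write $M:=I-A$, and (1) becomes

$$x(k+1)=(I-D_kM)\,x(k).\tag{2}$$

### B. System-theoretic definitions

**Definition 1 (Schedule, word).** A *schedule* is a random sequence $(D_k)_{k\in\mathbb N}$ of real diagonal matrices whose law depends neither on $\mathcal T$ nor on $x(0)$. A *word* is a finite sequence $w=(D_1,\dots,D_\ell)$ of real diagonal matrices. Its transition matrix is $\Phi_w(M):=(I-D_\ell M)\cdots(I-D_1M)$. □

A fixed point $\bar x$ is *locally asymptotically stable* if, for every $\eta>0$, all solutions with $x(0)$ close enough to $\bar x$ stay within $\eta$ of $\bar x$ and converge to it.

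### C. Operator-theoretic definitions

**Definition 2 (Regularity).** A fixed point $\bar x$ of $\mathcal T$ is *regular* if there are an invertible matrix $M$ and $\gamma\in(0,1]$ such that
$$\mathcal G(\bar x+z)=Mz+O(\|z\|^{1+\gamma})\quad\text{as }z\to0.$$
The mapping $\mathcal T$ is *regular* if all its fixed points are regular. □

For $\mathcal T$ of class $C^2$, this says that $1$ is not an eigenvalue of the Jacobian at any fixed point. By Sard's theorem, $\mathcal T+b$ is then regular for almost every $b\in\mathbb R^n$.

**Definition 3 (Kernel condition).** The *components* of $M\in\mathbb R^{n\times n}$ are the strongly connected components of the digraph with an edge $i\to j$ whenever $M_{ij}\ne0$. The matrix $M$ satisfies the *kernel condition* if
$$\dim\ker M=\sum_{S\text{ component}}\dim\ker M_{SS}.\tag{3}$$
□

We always order the components so that $M$ is block lower triangular. The right-hand side of (3) lies between the geometric and the algebraic multiplicity of the eigenvalue $0$. Hence (3) holds if $M$ is invertible or $0$ is semi-simple. It also holds for every irreducible $M$.

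## III. Main results: Universal step sizes for the Mann iteration

A bounded continuous mapping of $\mathbb R^n$ has a fixed point by Brouwer's theorem. Our first statement shows that, in the regular case, the Mann iteration finds one.

**Theorem 1 (Mann iteration in $\mathbb R^n$).** Let $n\geq1$, and let $\rho_k\ge0$ satisfy $\rho_k/k\to0$. There is a schedule, with $\|D_k\|\le1/2$ and $D_k\to0$, for which the following statements hold:

(i) for every bounded, continuous, regular $\mathcal T:\mathbb R^n\to\mathbb R^n$ and every $x(0)\in\mathbb R^n$, with probability one the solution to (1) converges to some $\bar x\in\mathrm{fix}(\mathcal T)$, and $\|x(k)-\bar x\|=O(e^{-\rho_k})$;

(ii) for every realization of the schedule, every regular fixed point of every mapping is locally asymptotically stable. □

The constant in (i) depends on $\mathcal T$, on $x(0)$ and on the realization. The rate may be, for instance, $e^{-k/\log k}$. A linear rate is impossible with vanishing steps, barring finite termination, because (2) gives $\|x(k+1)\|\ge(1-\|D_k\|\|M\|)\|x(k)\|$. To run the schedule, an agent needs only $n$, its own index, the time $k$ and a private source of randomness.

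On linear mappings, we need neither boundedness nor regularity, and the schedule succeeds whenever success is possible.

**Theorem 2 (Linear mappings).** Let $A\in\mathbb R^{n\times n}$, and fix any realization of the schedule constructed for Theorem 1. The following statements are equivalent:

(i) $I-A$ satisfies the kernel condition;

(ii) for every $x(0)$, some sequence of real diagonal matrices, possibly dependent on $A$ and $x(0)$, makes the solution to (2) converge to a point of $\ker(I-A)$;

(iii) for every $x(0)$, the given realization makes the solution to (2) converge to some $\bar x\in\ker(I-A)$, with $\|x(k)-\bar x\|=O(e^{-\rho_k})$. □

In contrast with the scalar case, regularity cannot be deleted from Theorem 1, even for smooth mappings.

**Proposition 1 (Degenerate mappings).** Let $n\ge2$. For every schedule with $\|D_k\|\le1$, there is a bounded $C^\infty$ mapping such that, with positive probability, the solution to (1) from $x(0)=0$ does not converge to a fixed point. □

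Finally, any sequence with the property in Theorem 2 must have agent-dependent steps, use negative steps, and fail to be square-summable. Long transients are also unavoidable. The first case of (i) below is observed in [12].

**Proposition 2 (Limits on the step sizes).**

(i) Let $n=2$. If $\alpha_{1,k}\alpha_{2,k}\ge0$ for all $k$, or if $\sum_k\|D_k\|^2<\infty$, then for some invertible $M$ and some $x(0)$ the solution to (2) does not converge to $0$.

(ii) Let $\kappa>1$. If $\|\Phi_w(M)\|\le1/2$ for all $M\in\mathbb R^{n\times n}$ with singular values in $[1/\kappa,1]$, then the word $w$ has length at least $\frac12\sqrt{\kappa^{2n}-1}$. □

## IV. Elimination and steering via step sizes

### A. Elimination on an unknown matrix

In this subsection, we construct words $w_L$ such that $M\Phi_{w_L}(M)\to0$ for every $M$ satisfying (3). Starting from $\Pi=I$, we repeatedly lower the rank of a projection $\Pi$ until its range is $\ker M$. We first work with a formal step size $h$, over the field $\mathbb F:=\mathbb R(h)$.

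Fix $M\in\mathbb R^{n\times n}$. Let $\Omega:=\{1,\dots,n\}^2$, in a fixed order, where $(t,i)\in\Omega$ stands for agent $i$ at time $t$. For $d\in\mathbb F^\Omega$, put $D^{(t)}:=\mathrm{diag}(d_{(t,1)},\dots,d_{(t,n)})$. Given an idempotent $\Pi\in\mathbb F^{n\times n}$ with range $V$, define
$$W(d):=\Pi\,(I-D^{(n)}M)\cdots(I-D^{(1)}M)\,\Pi.$$
We write $\det_V$ for the determinant of the restriction to $V$, with value $1$ if $V=\{0\}$.

**Lemma 1 (Pivots).** There are coefficients $c_J=c_J(\Pi)\in\mathbb F$ such that
$$\det\nolimits_V W(d)=1+\sum_{\emptyset\ne J\subseteq\Omega}c_J\prod_{j\in J}d_j.\tag{4}$$
If all $c_J$ vanish, then $(M\Pi)_{SS}=0$ for every component $S$ of $M$. □

*Proof.* Put $x_0=x$, $y_t=Mx_{t-1}$ and $x_t=x_{t-1}-D^{(t)}y_t$. Then $y_t+\sum_{s<t}MD^{(s)}y_s=Mx$. Therefore
$$x_n=x-\mathbf E\Delta(I+\mathbf N\Delta)^{-1}\mathbf Mx,$$
where $\Delta=\mathrm{diag}(d)$, $\mathbf E=[I\ \cdots\ I]$, $\mathbf M=\mathbf E^\top M$, and the block $(t,s)$ of $\mathbf N$ is $M$ if $s<t$ and $0$ otherwise. Since $\det(I-XY)=\det(I-YX)$ and $\det(I+\mathbf N\Delta)=1$,
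$$\det\nolimits_VW(d)=\det\big(I-\Pi\mathbf E\Delta(I+\mathbf N\Delta)^{-1}\mathbf M\Pi\big)=\det(I+\mathbf K\Delta),$$
with $\mathbf K:=\mathbf N-\mathbf M\Pi\mathbf E$. This proves (4) with $c_J=\det\mathbf K_{JJ}$. Setting $C:=M\Pi$, the block $(t,s)$ of $\mathbf K$ is $M-C$ if $s<t$ and $-C$ if $s\ge t$.

Suppose that all $c_J$ vanish. Then the digraph of $\mathbf K$ has no cycle or loop, because a shortest one would have no chord and would give a nonzero principal minor.

Assume that $C_{ij}\ne0$ with $i,j$ in the same component. Take a path $j=i_0,\dots,i_m=i$ in the digraph of $M$, with $0\le m\le n-1$. Put $t_0=n$. Put $t_l=t_{l-1}$ if $C_{i_{l-1}i_l}\ne0$, and $t_l=t_{l-1}-1$ otherwise. In both cases $t_l\geq1$, and $(t_{l-1},i_{l-1})\to(t_l,i_l)$ is an edge of the digraph of $\mathbf K$. So is $(t_m,i)\to(n,j)$. We have found a closed walk, a contradiction. ∎

We call a nonempty $J\subseteq\Omega$ *admissible* for $\Pi$ if $c_{J'}(\Pi)=0$ for all nonempty $J'\subsetneq J$. Write $J=\{j_1<\dots<j_r\}$ and $d^s:=h(e_{j_1}+\dots+e_{j_s})$, with $d^0=0$. For $s=1,\dots,r$ and $b\in\mathbb F$, define
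$$R_0:=\Pi,\qquad H_s(b):=R_{s-1}W(d^{s-1}+be_{j_s}),\qquad R_s:=H_s(-h)R_{s-1}.\tag{5}$$
Thus $H_r(b)$ is a product of copies of $\Pi$ and of matrices $I-DM$ with step sizes in $\{0,\pm h,b\}$. The pattern of this product depends only on $J$.

**Lemma 2 (Rank-one update).** If $J$ is admissible for $\Pi$, then $H_r(b)=\Pi+bZ$, where $Z=\Pi Z\Pi$ is independent of $b$, has rank at most one, and has trace $\tau=h^{r-1}c_J$. □

*Proof.* Suppose that $R_{s-1}W(d^{s-1})=\Pi$, which is true for $s=1$. The variable $d_{j_s}$ enters one row of one factor of $W(d)$. Hence $H_s(b)=\Pi+bZ_s$, with $Z_s=\Pi Z_s\Pi$ of rank at most one.

By (4) and admissibility, $\det_VW(d^{s-1})=1$, so $\det_VR_{s-1}=1$. Taking determinants in (5) gives
$$1+b\operatorname{tr}Z_s=1+b\,h^{s-1}c_{\{j_1,\dots,j_s\}}.$$
If $s=r$, this is the claim. If $s<r$, then $\operatorname{tr}Z_s=0$, so $Z_s^2=0$ and $R_sW(d^s)=H_s(-h)H_s(h)=\Pi$. The induction continues. ∎

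For admissible $J$, we define *move $J$* as the replacement of $\Pi$ by
$$\Pi^J:=\begin{cases}\Pi&\text{if }\tau=0,\\ \Pi-Z/\tau=H_r(-1/\tau)&\text{if }\tau\ne0.\end{cases}$$
Since $Z^2=\tau Z$, the matrix $\Pi^J$ is idempotent, and its rank is one less than that of $\Pi$ when $\tau\neq0$. The move can be approximated without knowing $\tau$, because
$$\big(H_r(b)H_r(-b)\big)^q=\begin{cases}\Pi^J&\text{if }\tau=0,\\ \Pi^J+(1-b^2\tau^2)^q\,Z/\tau&\text{if }\tau\ne0.\end{cases}\tag{6}$$
The order of the moves can also be fixed in advance.

**Lemma 3 (Fixed pivoting order).** There is a finite list of moves, depending only on $n$, such that for every $M$, starting from $\Pi=I$, each move is admissible when it is made. If $M$ satisfies (3), the final idempotent $\Pi_*$ satisfies $M\Pi_*=0$. □

*Proof.* Enumerate the nonempty subsets of $\Omega$ as $J_1,\dots,J_\nu$, by nondecreasing cardinality. Let $\sigma_0$ be the empty list. Let $\sigma_t$ consist of $\sigma_{t-1}$ followed by $n$ copies of $(J_t,\sigma_{t-1})$.

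We claim that, from any idempotent, $\sigma_t$ makes only admissible moves and ends with $c_{J_1}=\dots=c_{J_t}=0$. By induction, $c_{J_1}=\dots=c_{J_{t-1}}=0$ after each copy of $\sigma_{t-1}$, so $J_t$ is admissible there. If $c_{J_t}=0$ at one of these times, no later move of $\sigma_t$ changes $\Pi$, and the claim holds. Otherwise the rank drops $n$ times. Then $\Pi=0$ and all coefficients in (4) vanish, so the claim holds again.

We use the list $\sigma_\nu$. The matrix $\Pi_*$ is a product of matrices $I-DM$ with $D$ diagonal over $\mathbb F$. Hence it fixes $\ker M$ pointwise and is block lower triangular, with idempotent diagonal blocks. Lemma 1 gives $M_{SS}(\Pi_*)_{SS}=0$ for each component $S$. The rank of an idempotent equals its trace, so (3) yields
$$\operatorname{rank}\Pi_*=\sum_S\operatorname{rank}(\Pi_*)_{SS}\le\sum_S\dim\ker M_{SS}=\dim\ker M.$$
Therefore the range of $\Pi_*$ is $\ker M$. ∎

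**Lemma 4 (Universal words).** There are words $w_L$, $L\ge2$, with step sizes in $[-1/L,1/L]$, such that $\lim_{L\to\infty}M\Phi_{w_L}(M)=0$ for every $M$ satisfying (3). In particular, $\Phi_{w_L}(M)\to0$ for every invertible $M$. □

*Proof.* For each $M$, the list in Lemma 3 produces finitely many matrices $\Pi,Z$ and scalars $\tau$ over $\mathbb R(h)$. Let $\mathcal M_L$ be the set of matrices $M$ with $\|M\|\le L$ such that, at $h=1/L$:

- all these objects are defined, and the matrices have norm at most $2^L$;
- each $\tau$ that is not the zero function satisfies $2^{-L}\le|\tau|\le2^L$.

A nonzero rational function is asymptotic to a multiple of a power of $h$ as $h\to0$. Hence each $M$ belongs to $\mathcal M_L$ for all large $L$.

Fix $L$ and set $h=1/L$. Call a function $\mathcal M_L\to\mathbb R^{n\times n}$ *attainable* if it is a uniform limit of functions $\Phi_w$ with step sizes in $[-1/L,1/L]$. Attainable functions are bounded, and they are closed under products and uniform limits.

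The constant $I$ is attainable. Suppose that the idempotent $\Pi$ preceding a move $J$ is attainable as a function of $M$, and let $b=2^{-L-1}$. By (5), $H_r(\pm b)$ are attainable. Whenever $\tau\ne0$, we have $0\le1-b^2\tau^2\le1-2^{-4L-2}$ and $\|Z/\tau\|\le4^L$. So (6) converges to $\Pi^J$ uniformly on $\mathcal M_L$, and $\Pi^J$ is attainable.

It follows that $\Pi_*$ is attainable. Choose $w_L$ with $\|\Phi_{w_L}-\Pi_*\|\le1/L$ on $\mathcal M_L$. If $M$ satisfies (3), Lemma 3 gives $\|M\Phi_{w_L}(M)\|\le\|M\|/L$ for all large $L$. ∎

### B. Steering a nonlinear mapping

We now show that, for a given mapping and state, some short word leads close to a fixed point. The difficulty is that agent $i$ cannot move where $\mathcal G_i$ vanishes.

A *$\mathcal G$-segment* is a closed segment parallel to some $e_i$ on which $\mathcal G_i$ has no zero. A *$\mathcal G$-path* is a finite, possibly empty, concatenation of $\mathcal G$-segments. If $\mathcal G$ is continuous, all sufficiently small translates of a $\mathcal G$-segment are $\mathcal G$-segments. The next proof is in the spirit of the orbit theorem [17], but it uses only continuity.

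**Lemma 5 (Reachability).** Let $\mathcal T$ be bounded and continuous. Every $x\in\mathbb R^n$ is joined by a $\mathcal G$-path to every neighborhood of $\mathrm{fix}(\mathcal T)$. □

*Proof.* Call a set *saturated* if it contains every $\mathcal G$-segment that it meets. The set $O$ of endpoints of $\mathcal G$-paths from $x$ is saturated. By the remark on translates, so is its closure $\overline O$. We show that $\overline O$ contains a fixed point.

Let $B>\sup\|\mathcal T\|$. Since $\mathcal G_i(y)\ne0$ when $|y_i|\ge B$, every nonempty saturated set meets the cube $\{\|y\|\le B\}$. By compactness and Zorn's lemma, $\overline O$ contains a minimal nonempty closed saturated set $X$.

Let $\mathcal I$ be the set of indices $i$ such that $\mathcal G_i$ is not identically zero on $X$. For $i\in\mathcal I$, let $X_i$ be the set of $y\in X$ for which there is $\epsilon>0$ such that
$$z\in X,\quad\|z-y\|<\epsilon,\quad|t|<\epsilon\quad\Longrightarrow\quad z+te_i\in X.$$
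This set is open in $X$. It is nonempty, because it contains every $y\in X$ with $\mathcal G_i(y)\ne0$.

The set $X_i$ is also saturated. Indeed, let a $\mathcal G$-segment join $y\in X_i$ to $y+se_j$. For all $z$ near $y$, we have $z\in X$ if and only if $z+se_j\in X$. Thus $X$ near $y+se_j$ is a translate of $X$ near $y$, and $y+se_j\in X_i$.

Consequently $X\setminus X_i$ is closed and saturated, so it is empty by minimality. For $y\in X$, the set $\{t\in\mathbb R\mid y+te_i\in X\}$ is then open and closed, hence equal to $\mathbb R$.

Therefore $X$ contains an affine space $y+\mathrm{span}\{e_i\mid i\in\mathcal I\}$. Brouwer's theorem, applied to the coordinates in $\mathcal I$ with the others frozen, gives a point of this space where $\mathcal G_i=0$ for all $i\in\mathcal I$. The other entries of $\mathcal G$ vanish on all of $X$, so this point is fixed. ∎

Next, we replace paths by words. An *$L$-word* is a word with step sizes in $\{0,\pm1/L\}$.

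**Lemma 6 (Tracking).** Let $\mathcal G^0$ be continuous, $X$ compact and $U$ open. Suppose that every point of $X$ is joined to $U$ by a $\mathcal G^0$-path. Then there are $\delta,K>0$ and a bounded set $\mathcal B$ with the following property. If $\|\mathcal G-\mathcal G^0\|\le\delta$ on $\mathcal B$ and $L\ge K$, then each $x\in X$ is taken into $U$, under (1), by some $L$-word of length at most $KL$. □

*Proof.* Fix $x_0\in X$ and a path from $x_0$ to $U$ with $s$ segments. Choose $\eta,\Gamma>0$ so that $U$ contains the $\eta$-ball around the endpoint, and $2\eta\le|\mathcal G^0_i|\le\Gamma$ on the $\eta$-neighborhood of each segment of direction $e_i$.

Suppose that $\|\mathcal G-\mathcal G^0\|\le\eta$ on these neighborhoods. In such a neighborhood, a step $\pm1/L$ of agent $i$ alone moves the state along $e_i$, in whichever direction we choose, by an amount in $[\eta/L,2\Gamma/L]$.

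Start within $\eta/2$ of $x_0$, and reproduce the displacement of each segment in turn, stopping before an overshoot. A segment of length $\lambda$ takes at most $\lambda L/\eta$ steps and adds at most $2\Gamma/L$ to the error. If $2s\Gamma/L<\eta/2$, the state remains in the required neighborhoods and ends in $U$. Finitely many of the starting balls cover $X$, which gives uniform constants. ∎

**Lemma 7 (Steering).** Let $\mathcal T$ be bounded, continuous and regular. There is $K$ such that, for all integers $L\ge K$ and $p\ge1$, each $x$ with $\|x\|\le2^p$ is taken to within $2^{-p}$ of a fixed point by some $L$-word of length at most $KLp$. □

*Proof.* The set $\mathrm{fix}(\mathcal T)$ is compact and discrete, hence finite. Let $\bar x$ be a fixed point, with $M$ as in Definition 2, and let $\mathcal G^0(z):=Mz$.

If $\|D\|\|M\|<1$, then $z$ is joined to $z-DMz$ by a $\mathcal G^0$-path. To see this, update the coordinates with $(Mz)_i\ne0$ one at a time, in increasing order of $|(Mz)_i|$. While coordinate $i$ moves, the current point $y$ satisfies $\|y-z\|\le\|D\|\,|(Mz)_i|$, so $(My)_i\ne0$. By Lemma 4, every point of the unit sphere is therefore joined by a $\mathcal G^0$-path to $\{\|z\|<1/2\}$.

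In the variable $z=(x-\bar x)/r$, iteration (1) is driven by $z\mapsto\mathcal G(\bar x+rz)/r$. As $r\to0$, this mapping tends to $\mathcal G^0$ uniformly on bounded sets. Lemma 6 gives $r_0\in(0,1]$ and $K_1$ such that, if $L\ge K_1$ and $\|x-\bar x\|\le r_0$, some $L$-word of length at most $K_1L$ halves the distance to $\bar x$. We choose $r_0$ and $K_1$ common to all fixed points.

Now let $\|x\|\le2^p$ and $B>\sup\|\mathcal T\|$. First, $Lp$ steps with $D=I/L$ give a state of norm at most $B+e^{-p}2^p\le B+1$. Second, by Lemmas 5 and 6, there is $K_2$ such that, for $L\ge K_2$, at most $K_2L$ steps lead from any such state to within $r_0$ of a fixed point. Third, $p$ halvings take at most $K_1Lp$ steps. The claim follows with $K=1+K_1+K_2$. ∎

## V. Proofs of the main results

### Construction of the schedule

Replacing $\rho_k$ by $\max_{j\le k}\rho_j$, we assume that $(\rho_k)$ is nondecreasing. We pad the words $w_L$ of Lemma 4 with zero matrices so that their lengths $\ell_L$ are nondecreasing and $\ell_L\ge L$. Put
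$$p_L:=L\ell_L,\qquad\epsilon_L:=2^{-p_L},\qquad m_L:=L^2p_L,\qquad q_L:=m_L+m_{L+1}+p_{L+1}.$$

The schedule runs through *stages* $L=2,3,\dots$, and stage $L$ consists of $Q_L$ *rounds*. Each round has two parts:

1. a *search* of $m_L$ steps, in which all step sizes are drawn independently and uniformly from $\{0,\pm1/L\}$;
2. $q_L$ copies of the word $w_L$.

A round has length $\Lambda_L:=m_L+q_L\ell_L$, which is nondecreasing in $L$. We take $Q_L\ge3^{nm_L}$, and so large that
$$k/\Lambda_{L+1}\ge\Lambda_{L+1}+2\rho_k+2\sqrt k\quad\text{for all times }k\text{ after stage }L.\tag{7}$$
This is possible because $\rho_k=o(k)$. In stage $L$ we have $\|D_k\|\le1/L$.

We will use the following consequence of (7). Let $u(k)\ge0$. Suppose that, from the start $k_0$ of some round on, each step at most doubles $u$ and each round at least halves it. At a time $k$ in stage $L\geq3$, at least $(k-k_0)/\Lambda_L-1$ rounds have been completed since $k_0$. Hence
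$$u(k)\le u(k_0)\,2^{\Lambda_L+1+k_0-k/\Lambda_L}=O\big(e^{-\rho_k-\sqrt k}\big).\tag{8}$$

### Proof of Theorem 1 (Mann iteration in $\mathbb R^n$)

*1) A search that ends close to a regular fixed point is never undone.* Let $\bar x$ be regular, with $\|\mathcal G(\bar x+z)-Mz\|\le c\|z\|^{1+\gamma}$ for $\|z\|\le r\le1$. By Lemma 4, there is $L_0$ such that, for all $L\ge L_0$,
$$L\ge\|M\|+c,\qquad2^{\ell_L}\epsilon_L\le r,\qquad\|\Phi_{w_L}(M)\|\le\tfrac14,\qquad c\,4^{\ell_L}\epsilon_L^\gamma\le\tfrac14.$$
In these stages, $\|I-D_kM\|\le2$, and each step at most doubles the norm of $z=x-\bar x$ as long as $\|z\|\le r$.

Apply $w_L$ to a state with $\|z\|\le\epsilon_L$. The state stays within $2^{\ell_L}\epsilon_L$ of $\bar x$, and the final value of $z$ differs from $\Phi_{w_L}(M)z$ by at most
$$\sum_{j=0}^{\ell_L-1}2^{\ell_L-1-j}\,c\,(2^j\|z\|)^{1+\gamma}\le c\,4^{\ell_L}\|z\|^{1+\gamma}\le\tfrac14\|z\|.$$
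So $w_L$ at least halves $\|z\|$.

Suppose that a search in stage $L\ge L_0$ ends with $\|z\|\le\epsilon_L$. Then its round ends with
$$\|z\|\le2^{-q_L}\le2^{-m_{L+1}}\epsilon_{L+1}\le2^{-m_L}\epsilon_L.$$
The next search belongs to a stage $L'\in\{L,L+1\}$. Whatever its step sizes, it keeps $\|z\|\le\epsilon_{L'}$.

By induction, $\|z\|\le2^{\ell_L}\epsilon_L$ at all later times. Each later round, in a stage $L'$, multiplies $\|z\|$ by at most $2^{m_{L'}-q_{L'}}\le1/2$. By (8), $\|x(k)-\bar x\|=O(e^{-\rho_k-\sqrt k})$.

*2) Proof of (ii).* Given $\eta>0$, take $L\ge L_0$ with $2^{\ell_L}\epsilon_L\le\eta$. Finitely many steps precede the end of the first search of stage $L$. Each multiplies $\|z\|$ by at most $1+\|M\|+c$ while $\|z\|\le r$. If $\|z(0)\|$ is small enough, then $\|z\|\le\epsilon_L$ throughout these steps, and part 1 applies.

*3) The state is not too large at the start of a round.* Let $\mathcal T$ be as in (i), and let $B>\sup\|\mathcal T\|$. A word $w$ of length $\ell$, with step sizes in $[-1/2,1/2]$, sends $x$ to $\Phi_w(I)x+v$ with $\|v\|\le2^\ell B$. By Lemma 4 with $M=I$, there is $L_1$ such that $\|\Phi_{w_L}(I)\|\le1/2$ for $L\ge L_1$. A round of such a stage sends $x$ to a point of norm at most
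$$2^{m_L-q_L}(\|x\|+B)+2^{\ell_L+1}B\le\tfrac12\|x\|+2^{\ell_L+2}B.$$

Let $B'$ bound the norm of the state at the start of stage $L_1$, over the finitely many possible histories. By induction, every round of a stage $L\ge L_1$ starts with $\|x\|\le B'+2^{\ell_L+3}B$. For all large $L$, this is at most $2^{p_L}$.

*4) Proof of (i).* Let $K$ be as in Lemma 7. Consider the stages $L\ge K$ that are large enough for part 3, and for part 1 at each of the finitely many fixed points. These thresholds do not depend on the realization.

At the start of each round, Lemma 7 provides an $L$-word of length at most $KLp_L\le m_L$ that ends within $\epsilon_L$ of a fixed point. Pad it with zeros to length $m_L$. Conditionally on the past, the search coincides with this word with probability $3^{-nm_L}$.

Hence the conditional probability that no search of stage $L$ ends within $\epsilon_L$ of a fixed point is at most $(1-3^{-nm_L})^{Q_L}\le1/e$. There are infinitely many stages, so with probability one some search does end there. Part 1 concludes the proof. ∎

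### Proof of Theorem 2 (Linear mappings)

(i) ⇒ (iii): Let $u(k):=\|Mx(k)\|$. Since $Mx(k+1)=(I-MD_k)Mx(k)$, each step of a stage $L\ge\|M\|$ at most doubles $u$.

The matrix $M\Phi_{w_L}(M)$ vanishes on $\ker M$, and $\mathrm{dist}(x,\ker M)\le c\|Mx\|$ for some constant $c$. Therefore $\|M\Phi_{w_L}(M)x\|\le c\,\|M\Phi_{w_L}(M)\|\,\|Mx\|$. By Lemma 4, $w_L$ at least halves $u$ for large $L$. So does each round, because $q_L>m_L$.

Thus (8) holds. Since $\|x(k+1)-x(k)\|\le u(k)$ and $(\rho_k)$ is nondecreasing, $x(k)$ converges at the stated rate to some $\bar x$, and $M\bar x=0$.

(iii) ⇒ (ii): This is immediate.

(ii) ⇒ (i): Let $S_1,S_2,\dots$ be the ordered components, and let $M_p$ be the principal submatrix of $M$ on $S_1\cup\dots\cup S_p$. Take $v\in\ker M_p$ and $x(0)=(v,0)$. The first $p$ blocks of the state never move, whatever the step sizes. By (ii), $v$ extends to a vector in $\ker M$, hence to one in $\ker M_{p+1}$.

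So the coordinate projection $\ker M_{p+1}\to\ker M_p$ is onto. Its kernel is isomorphic to $\ker M_{S_{p+1}S_{p+1}}$. Summing dimensions over $p$ gives (3). ∎

### Proof of Proposition 1 (Degenerate mappings)

It suffices to treat $n=2$, since we can set $\mathcal T_i=0$ for $i>2$. For $j\ge1$, let $a_j:=1-2^{-j}$. Choose $C^\infty$ functions on $\mathbb R$ as follows:

- $g$ is bounded, and $(-1)^jg(a_j)>0$ for all $j$;
- $\psi$ vanishes exactly on $[-1,1]$, $0\le\psi'\le1$, and $t-\psi(t)$ is bounded;
- $\varphi_j$ equals $1$ on $(-\infty,0]$, is positive on $(-\infty,a_j)$, and vanishes on $[a_j,\infty)$.

We will choose numbers $\eta_j>0$ recursively, with $\eta_j\|\varphi_j\|_{C^j}\le2^{-j}$. For $1\le j\le\infty$, define
$$f_j:=\psi-\sum_{i\le j}\eta_i\varphi_i,\qquad\mathcal T^j(x):=x-\big(f_j(x_1),\ \psi(x_2)-g(x_1)\big).$$
Each $f_j$ is $1$-Lipschitz, and each $\mathcal T^j$ is bounded and $C^\infty$. Suppose, for contradiction, that the iteration from $0$ converges almost surely to a fixed point for all mappings of this form.

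Let $j$ be finite. The function $t\mapsto t-\alpha f_j(t)$ is nondecreasing for $|\alpha|\le1$ and fixes $a_j$. Hence $x_1(k)\le a_j$ for all $k$. Since $f_j<0$ on $(-\infty,a_j)$, the limit satisfies $\bar x_1=a_j$ and $\psi(\bar x_2)=g(a_j)$, so $(-1)^j\bar x_2>1$. Thus there is a time $k_j\ge j$ with
$$\mathbb P\big[(-1)^jx_2(k_j)>1\big]>1-2^{-j}.\tag{9}$$

For each realization, $x(k_j)$ depends continuously on $f_j$ in the supremum norm. By Fatou's lemma, (9) persists when $f_j$ is perturbed by at most some $\delta_j>0$. We require $\eta_i\|\varphi_i\|_{C^0}\le2^{-i}\delta_j$ for all $i>j$, which imposes finitely many conditions on each $\eta_i$.

Then (9) holds for $\mathcal T^\infty$ and all $j$. By the Borel–Cantelli lemma, $x_2(k)$ almost surely has no limit, a contradiction. ∎

### Proof of Proposition 2 (Limits on the step sizes)

(i) Let $M=c\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, so that $\det(I-D_kM)=1+c^2\alpha_{1,k}\alpha_{2,k}$. Choose $c\ne0$ such that none of these countably many numbers is zero. Under either assumption, their partial products do not tend to $0$. Hence neither does the transition matrix.

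(ii) Let $w$ have length $\ell$, and put $\delta=\kappa^{-n}$. Let $M$ be a weighted cyclic shift whose weights have moduli in $[1/\kappa,1]$ and product $t$. Then $\det(I-DM)=1-t\det D$. So $\det\Phi_w(M)=P(t)$ for a polynomial $P$ of degree at most $\ell$, with $P(0)=1$ and $|P(t)|\le1/2$ for $\delta\le|t|\le1$.

The maximum $\mu\ge1$ of $|P|$ on $[-1,1]$ is attained in $[-\delta,\delta]$. Bernstein's inequality $|P'(t)|\le\ell\mu/\sqrt{1-t^2}$ gives
$$\mu/2\le\mu-1/2\le\delta\ell\mu/\sqrt{1-\delta^2},$$
which is the claim. ∎

## VI. Application to multi-agent systems

Throughout this section, $(D_k)$ is the schedule of Section V.

### A. Consensus over signed digraphs

Consider $n$ agents on a strongly connected digraph with real weights $a_{ij}$ of either sign and Laplacian matrix $\mathcal L$. They run
$$x_i(k+1)=x_i(k)-\alpha_{i,k}\sum_ja_{ij}\big(x_i(k)-x_j(k)\big).\tag{10}$$
Here $\mathcal L$ may have eigenvalues in both half-planes, and its zero eigenvalue need not be semi-simple.

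**Corollary 1.** For every realization of the schedule, the system in (10) reaches consensus from every initial state if and only if $\operatorname{rank}\mathcal L=n-1$. □

*Proof.* The matrix $\mathcal L$ is irreducible, so by Theorem 2 every solution converges to a point of $\ker\mathcal L$. All points of $\ker\mathcal L$ are stationary. They are all consensus vectors if and only if the rank is $n-1$. ∎

### B. Nash equilibrium seeking without monotonicity

The zero-sum games in [5, Sec. VI-B] have a skew-symmetric pseudo-gradient matrix, which satisfies (3). By Theorem 2, the pseudo-gradient dynamics that fail there converge under our schedule.

More generally, consider $N$ players. Player $i$ chooses $y_i$ in a polytope $Y_i\subset\mathbb R^{n_i}$ and has a $C^3$ cost $f_i(y)$ that is convex in $y_i$. Let $n=\sum_in_i$, and let $D_{i,k}$ be the block of $D_k$ that belongs to player $i$. The players run
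$$\begin{aligned}y_i(k)&=\mathrm{proj}_{Y_i}(x_i(k)),\\ x_i(k+1)&=(I-D_{i,k})\,x_i(k)+D_{i,k}\big(y_i(k)-\nabla_{y_i}f_i(y(k))\big),\end{aligned}\tag{11}$$
where $\mathrm{proj}$ is the Euclidean projection. The strategies $y_i(k)$ are always feasible, and each player uses only the gradient of its own cost.

**Corollary 2.** For almost every $b\in\mathbb R^n$, the following holds in the game with costs $f_i(y)-b_i^\top y_i$: from every $x(0)$, the sequence $y(k)$ in (11) converges to a Nash equilibrium with probability one. The same conclusion holds for the mixed extension of almost every finite game of a given size. □

*Proof.* Let $Y=\prod_iY_i$, and let $F=(\nabla_{y_i}f_i)_i$. The system in (11) is (1) for the bounded continuous mapping $\mathcal T=(\mathrm{Id}-F)\circ\mathrm{proj}_Y$, whose residual $\mathcal G$ is Robinson's normal map [18]. If $\bar x$ is fixed and $\bar y=\mathrm{proj}_Y(\bar x)$, then $\bar y=\mathrm{proj}_Y(\bar y-F(\bar y))$. By convexity, $\bar y$ is a Nash equilibrium.

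The perturbation of the costs replaces $\mathcal T$ by $\mathcal T+b$, whose fixed points solve $\mathcal G(x)=b$. Since $\mathrm{proj}_Y$ is piecewise affine, $\mathcal G$ is Lipschitz, and it is $C^2$ outside a finite union $\mathcal H$ of hyperplanes determined by $Y$. The set $\mathcal G(\mathcal H)$ is null. By Sard's theorem, so is the set of critical values of $\mathcal G$ outside $\mathcal H$. For all other $b$, the mapping $\mathcal T+b$ is regular and Theorem 1 applies.

For finite games, the payoff tables for which some fixed point lies in $\mathcal H$, or is critical for $\mathcal G$, form a semialgebraic set. Varying $b$ translates the table along a fixed linear subspace. By the previous paragraph and Fubini's theorem, this set is null. ∎

## VII. Conclusion and outlook

The need for strict pseudocontractiveness in the Mann iteration comes from the restriction to a common positive step size. With agent-dependent steps of both signs, one schedule finds a fixed point of every bounded, continuous, regular mapping of $\mathbb R^n$. It also converges on every linear mapping on which convergence to a fixed point can be achieved from all initial states.

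Two questions remain open. The first is whether Theorem 1(i) holds for a deterministic schedule. The second is whether the lower bound in Proposition 2(ii) can be approached, since our construction makes no attempt to keep the words short.
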